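\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ha}{\hat{\alpha}}

\begin{document}
\title{A short proof of the Tang--Han theorem on truncated estimators of the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the deviation bounds and the asymptotic normality of the two truncated estimators of the tail index $\alpha$ $(0<\alpha\le2)$ introduced by Tang and Han. Each estimator is a deterministic monotone function of one sample average, so its tail events are exactly tail events of that average. All cases then follow, with the original constants, from one exponential moment bound, one characteristic function and one logarithmic derivative. Counterexamples show that three details of the original statements need correction, and the corrected statements are proved.
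\end{abstract}
\textbf{KEYWORDS}: Pareto distribution, tail index, truncated moments, monotone estimating equation.

\section*{1. Introduction}
\noindent
Distributions with power tails are standard models for price changes, flood peaks and insurance losses. Their use in finance goes back at least to Mandelbrot's work of 1963 \cite{Man}. The tail index $\alpha$ decides which moments are finite, and its best known estimator, given by Hill \cite{Hill} in 1975, is computed from the largest observations.

One can instead truncate the observations and work with moments. In 2012, Chakrabarty and Samorodnitsky \cite{CS} showed that sums of truncated heavy-tailed variables are asymptotically normal when the threshold grows slowly enough. In 2021, Tang and Han \cite{TH0} studied tests based on the truncated sample mean. In the same year, Poudyal \cite{Pou} estimated the Pareto index from a truncated logarithmic moment with fixed thresholds, using monotonicity for uniqueness and the delta method for normality. In 2022, Tang and Han \cite{TH} estimated $\alpha\in(0,2]$ from the first or second truncated moment with a growing threshold. Their main result, Theorem 3 of \cite{TH}, gives a normal limit and an explicit error bound that fails with probability at most $2/n^2$.

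The argument in \cite{TH} is the only one we know for this result. It has three laborious parts: (\textbf{1}) The roots of two random equations are located by computing critical points and second derivatives and then estimating signs; (\textbf{2}) The estimation error is expanded with random remainders, which contain the estimator itself and so need to be controlled on an event of probability $1-2/n^2$; (\textbf{3}) Bernstein's inequality and Lyapunov's theorem are applied to the two moments, and then again for $\alpha=1$ and $\alpha=2$.

We replace the first part by the observation that the truncated population moment decreases in the index. This turns an inequality for the estimator into an equivalent inequality for the sample moment, so the second part disappears. The third part becomes a single calculation, valid for all $\alpha\in(0,2]$. Existence of the root and consistency come out as consequences. The only limit theorem needed for the main result is L\'evy's continuity theorem.

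The tools are classical. Huber \cite{Hub} proved asymptotic normality by inverting a monotone estimating equation, and Catoni \cite[Section 2]{Cat} obtained deviation bounds in the same way. The exponential moment argument is that of Bernstein and Chernoff. Our contribution is to reduce the theorem of \cite{TH} to these tools.

Section 2 defines the estimators and states three theorems, numbered as in \cite{TH}. Section 3 compares them with the original statements and shows why three corrections are necessary. Section 4 concludes, and the Appendix contains the proofs.

\section*{2. The two truncated estimators}
\noindent
Let $X_1,X_2,\dots$ be independent with $\PP(X_k>x)=x^{-\alpha}$ for $x\ge1$. To treat both estimators together, put $p=1$ if $0<\alpha\le1$ and $p=2$ if $1<\alpha\le2$. Let $b=b_n\to\infty$ be deterministic, write $L=\ln b$, and take $n$ so large that $L>2$. Define
\begin{equation}\label{Sm}
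S=\frac1n\sum_{k=1}^nX_k^p\,I(X_k\le b),\qquad
m(a)=a\int_0^Le^{(p-a)t}\,dt\quad(0\le a\le p).
\end{equation}
Since $\ln X_k$ has density $\alpha e^{-\alpha t}$, we have $\EE S=m(\alpha)$. Explicitly,
\begin{equation}\label{closed}
m(a)=\frac{a}{p-a}\big(b^{p-a}-1\big)\quad(a<p),\qquad m(p)=pL.
\end{equation}

We write $\ha$ for both estimators; the one with $p=2$ is called $\ha'$ in \cite{TH}. In the endpoint case $\alpha=p$, Tang and Han take $\ha=S/L$. In the case $\alpha<p$, they take a solution in $(p-1,p)$ of
\begin{equation}\label{G}
a=G(a):=p-\frac1L\ln\Big(1+\frac{p-a}{a}\,S\Big).
\end{equation}
The right side decreases strictly in $S$ and equals $a$ when $S=m(a)$. Hence
\begin{equation}\label{sign}
G(a)-a\ \text{ has the same sign as }\ m(a)-S,
\end{equation}
and (\ref{G}) is the moment equation $m(a)=S$. For $\alpha<p$ we let $\ha$ be its solution in
\[
J=(\ell,p),\qquad \ell=\max\{p-1,\,2/L\}.
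\]
For $p=2$ this is the whole interval $(1,2)$. For $p=1$ it leaves out an inconsistent root near $0$; see Section 3.1. To have $\ha$ defined for every sample, set $\ha=\ell$ if $S\ge m(\ell)$ and $\ha=p$ if $S\le m(p)$.

The first theorem is deterministic. Its part (ii) concerns the computation of $\ha$ and is not needed for the main result.

\begin{theorem}\label{t1}
Let $\alpha<p$.

\textup{(i)} The function $m$ is strictly decreasing on $[\ell,p]$. Equation \textup{(\ref{G})} has exactly one solution in $J$ if $m(p)<S<m(\ell)$, and none otherwise. For every sample and every $a\in J$,
\begin{equation}\label{switch}
\ha\le a\iff S\ge m(a),\qquad\quad \ha\ge a\iff S\le m(a).
\end{equation}

\textup{(ii)} If the solution exists and $a_0\in J$, then $a_k=G(a_{k-1})$ converges monotonically to $\ha$, and
\begin{equation}\label{iter}
|a_k-\ha|\le\Big(\frac{p}{\min\{a_0,\ha\}\,(p-\max\{a_0,\ha\})\,L}\Big)^k|a_0-\ha|.
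\end{equation}
\end{theorem}

For the other two theorems, fix $0\le\beta<1/2$ and assume that, for large $n$,
\begin{equation}\label{C}
b^{\alpha}L\le\frac{\alpha\,n^{1-2\beta}}{\ln n}\quad\text{if }\alpha<p,\qquad\quad
b^{\alpha}\le\frac{n^{1-2\beta}}{\ln n}\quad\text{if }\alpha=p.
\end{equation}
As in \cite{TH}, the probability bounds below hold for all sufficiently large $n$, and $\Rightarrow$ means convergence in distribution. Put
\[
\sigma_n^2=\frac{\alpha}{2p-\alpha}\,\frac{b^{2p-\alpha}}{n},\qquad
U_n=\frac{S-m(\alpha)}{\sigma_n},\qquad
\delta_n=\frac{2}{n^{\beta}\sqrt L}.
\]

\begin{theorem}\label{t2}
Assume \textup{(\ref{C})}. Then $U_n\Rightarrow N(0,1)$, and there is a constant $c=c(\alpha)\in(0,1)$ such that
\begin{equation}\label{dev}
\PP\Big(\Big|\frac{S}{m(\alpha)}-1\Big|\ge c\,\delta_n\Big)\le\PP\big(|U_n|\ge\sqrt{8\ln n}\,\big)\le\frac2{n^2}.
\end{equation}
\end{theorem}

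The main theorem transfers these two properties from $S$ to $\ha$.

\begin{theorem}\label{t3}
Assume \textup{(\ref{C})}. If $0<\alpha<1$ or $1<\alpha<2$, then
\begin{equation}\label{main}
\PP\Big(|\ha-\alpha|\ge\frac{2}{n^{\beta}L^{3/2}}\Big)\le\frac2{n^2},\qquad
\frac{\sqrt n\,(\ha-\alpha)L}{b^{\alpha/2}}\Rightarrow N\Big(0,\frac{(p-\alpha)^2}{\alpha(2p-\alpha)}\Big).
\end{equation}
If $\alpha=1$ or $\alpha=2$, then
\begin{equation}\label{endp}
\PP\Big(|\ha-\alpha|\ge\frac{2\sqrt2}{n^{\beta}L}\Big)\le\frac2{n^2},\qquad
\frac{\sqrt n\,(\ha-\alpha)L}{b^{\alpha/2}}\Rightarrow N(0,1).
\end{equation}
\end{theorem}

For $p=1,2$, these are exactly the conclusions (15)--(18) of \cite{TH}.

\begin{remark}\label{r1}
Let $\alpha<p$. For large $n$, both $\ell$ and $p$ are farther than $\delta_n/L$ from $\alpha$. The event that \textup{(\ref{G})} has no solution in $J$ is therefore contained in the event bounded in \textup{(\ref{main})}. So the solution exists with probability at least $1-2/n^2$, and Theorem \ref{t3} holds whatever value is given to $\ha$ when it does not. By the Borel--Cantelli lemma, almost surely, for all large $n$, the solution exists and lies within $\delta_n/L$ of $\alpha$.
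\end{remark}

\section*{3. Comparison with the original statements}
\noindent
Theorems \ref{t1}--\ref{t3} and Remark \ref{r1} contain the three theorems of \cite{TH}, apart from three assertions that are false as printed. This section gives the counterexamples. The proofs in the Appendix do not depend on it.

\subsection*{\emph{3.1. The choice of the root}}
\noindent
Theorem 1 of \cite{TH} asserts that for $0<\alpha<1$ equation (\ref{G}) has only one solution in $(0,1)$. But whenever it has a solution in $J$, we have $m(0)=0<S<m(2/L)$, so by continuity it has another in $(0,2/L)$. Solutions outside $J$ tend to $0$ and cannot satisfy (\ref{main}). The estimator must therefore be read as the solution in $J$, which is the largest one in $(0,1)$. Any fixed $a_0\in(0,1)$ lies in $J$ for large $n$, so by Theorem \ref{t1}(ii) this is also the solution computed by the recursion in \cite{TH}.

\subsection*{\emph{3.2. The growth condition at $\alpha=2$}}
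\noindent
For $\alpha=2$, Theorem 3 of \cite{TH} has the condition $b^2\le n^{1-\beta}/\ln n$. It implies (\ref{C}) with $\beta=0$, so Theorem \ref{t3} gives the normal limit under the printed condition. The deviation bound, however, can fail. Take $\beta>0$ and $b^2=n^{1-\beta}/\ln n$. Then $\sigma_n^2=n^{-\beta}/\ln n$ and $U_n\Rightarrow N(0,1)$, whence
\[
\PP\Big(|\ha-2|\ge\frac{2\sqrt2}{n^\beta L}\Big)=\PP\Big(|U_n|\ge\sqrt{8n^{-\beta}\ln n}\,\Big)\longrightarrow1.
\]
The exponent should be $1-2\beta$, as it is in the other three cases of \cite{TH}. If one reads the standing hypothesis $b^\alpha L\le\alpha n^{1-2\beta}/\ln n$ of that paper as applying at $\alpha=p$ too, then (\ref{C}) holds, since $L>2$, and no change is needed.

\subsection*{\emph{3.3. The rate of the recursion}}
\noindent
Inequalities (11) and (12) of \cite{TH} have $p-\ha$ where (\ref{iter}) has $p-\max\{a_0,\ha\}$. The two agree when $a_0\le\ha$. For $a_0>\ha$ the printed version can fail at $k=1$. Assume (\ref{C}) and fix $p/2\le\alpha<a_0<p$ with $\alpha>p-1$. Since $\ha\to\alpha$ and $S\to\infty$ in probability, (\ref{G}) gives
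\[
L(a_1-\ha)=L\big(G(a_0)-G(\ha)\big)\longrightarrow
\ln\frac{(p-\alpha)a_0}{\alpha(p-a_0)}=\int_\alpha^{a_0}\frac{p\,da}{a(p-a)}>\frac{p\,(a_0-\alpha)}{\alpha(p-\alpha)}
\]
in probability. The last expression is the limit of $L$ times the printed bound.

\section*{4. Conclusion}
\noindent
The truncated estimators of Tang and Han are monotone functions of a truncated sample moment. Their deviation bounds and normal limits therefore follow from those of the moment, by evaluating the deterministic function $m$ near $\alpha$. This proves the main theorem of \cite{TH} for all $0<\alpha\le2$ with its original constants, once the root is specified for $\alpha<1$ and one exponent is corrected for $\alpha=2$.

\begin{thebibliography}{9}
\bibitem{Cat} O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012), 1148--1185. arXiv:1009.2048.
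\bibitem{CS} A. Chakrabarty and G. Samorodnitsky, Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not?, \emph{Stoch. Models} 28 (2012), 109--143. arXiv:1001.3218.
\bibitem{Hill} B. M. Hill, A simple general approach to inference about the tail of a distribution, \emph{Ann. Statist.} 3 (1975), 1163--1174.
\bibitem{Hub} P. J. Huber, Robust estimation of a location parameter, \emph{Ann. Math. Statist.} 35 (1964), 73--101.
\bibitem{Man} B. Mandelbrot, The variation of certain speculative prices, \emph{J. Business} 36 (1963), 394--419.
\bibitem{Pou} C. Poudyal, Truncated, censored, and actuarial payment-type moments for robust fitting of a single-parameter Pareto distribution, arXiv:2102.10154 (2021).
\bibitem{TH0} F. Tang and D. Han, Hypothesis test of a truncated sample mean for the extremely heavy-tailed distributions, arXiv:2112.02742 (2021).
\bibitem{TH} F. Tang and D. Han, A new method for estimating the tail index using truncated sample sequence, arXiv:2209.04772 (2022).
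\end{thebibliography}

\section*{Appendix: Proofs of the theorems}

\noindent
\textbf{Proof of Theorem 1.} (i) By (\ref{Sm}),
\[
(\ln m)'(a)=\frac1a-\frac{\int_0^Lt\,e^{(p-a)t}\,dt}{\int_0^Le^{(p-a)t}\,dt}\le\frac1a-\frac L2<0\qquad(2/L<a<p),
\]
because an increasing density on $[0,L]$ has mean at least $L/2$. So $m$ is continuous and strictly decreasing on $[\ell,p]$. The rest of (i) follows from (\ref{sign}) and the definition of $\ha$.

(ii) We have
\[
0\le G'(a)=\frac{pS}{La\,(a+(p-a)S)}\le\frac{p}{La(p-a)}.
\]
Thus $G$ is nondecreasing, and by (\ref{sign}) and (i), $G(a)-a$ has the sign of $\ha-a$ on $J$. Hence $G(a)$ lies between $a$ and $\ha$. The sequence $a_k$ is therefore monotone, and its limit is a fixed point in $J$, namely $\ha$. The mean value theorem and the bound on $G'$ give (\ref{iter}). \hfill$\square$

\bigskip\noindent
\textbf{Proof of Theorem 2.} Write $U_n=\xi_1+\dots+\xi_n$, where $\xi_k=(Y_k-m(\alpha))/(n\sigma_n)$ and $Y_k=X_k^pI(X_k\le b)\in[0,b^p]$. The $\xi_k$ are independent, identically distributed and centred. Also
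\[
\EE Y_1^2=\frac{\alpha}{2p-\alpha}\big(b^{2p-\alpha}-1\big)=n\sigma_n^2\big(1-b^{\alpha-2p}\big),\qquad
m(\alpha)^2\le(\alpha Lb^{p-\alpha})^2=o(n\sigma_n^2).
\]
With (\ref{C}), this gives, for large $n$,
\begin{equation}\label{xi}
n\EE\xi_1^2\le1,\qquad n\EE\xi_1^2\to1,\qquad
\xi_1^2\le\frac{b^{2p}}{n^2\sigma_n^2}=\frac{2p-\alpha}{\alpha}\,\frac{b^\alpha}{n}\le\frac1{\ln n}.
\end{equation}
In particular $n\EE|\xi_1|^3\to0$. For fixed real $s$, Taylor's formula yields
\[
\EE e^{isU_n}=\Big(1-\frac{s^2+o(1)}{2n}\Big)^n\longrightarrow e^{-s^2/2}.
\]
Pointwise convergence of characteristic functions to that of $N(0,1)$ implies $U_n\Rightarrow N(0,1)$, by L\'evy's continuity theorem.

For $|x|\le3/2$ we have $e^x-1-x\le\frac{x^2}{2}\sum_{j\ge0}(|x|/3)^j\le x^2$. Take $t=\sqrt{2\ln n}$. By (\ref{xi}), $|t\xi_1|\le\sqrt2<3/2$, and so $\EE e^{\pm tU_n}\le(1+t^2/n)^n\le e^{t^2}$. Markov's inequality gives
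\[
\PP(|U_n|\ge2t)\le2e^{t^2-2t^2}=2/n^2,
\]
which is the second inequality in (\ref{dev}).

For the first, write $S/m(\alpha)-1=\tau_nU_n$ with $\tau_n=\sigma_n/m(\alpha)$. We need $8\tau_n^2\ln n/\delta_n^2\le c^2$ for large $n$. If $\alpha=p$, this ratio is at most $2/L\to0$, by (\ref{C}). If $\alpha<p$, then (\ref{closed}) gives
\begin{equation}\label{tau}
\tau_n^2\sim\frac{(p-\alpha)^2}{\alpha(2p-\alpha)}\,\frac{b^\alpha}{n},
\end{equation}
so by (\ref{C}) the upper limit of the ratio is at most $2(p-\alpha)^2/(2p-\alpha)$. This is less than $1$, because $2(p-\alpha)^2<2(p-\alpha)<2p-\alpha$. \hfill$\square$

\bigskip\noindent
\textbf{Proof of Theorem 3.} If $\alpha=p$, then $L(\ha-\alpha)=\sigma_nU_n$ exactly, and $\sigma_n^2=b^\alpha/n\le n^{-2\beta}/\ln n$. So (\ref{endp}) follows from Theorem \ref{t2}.

Let $\alpha<p$. By (\ref{closed}), uniformly for $a$ in a fixed compact neighbourhood of $\alpha$ in $(p-1,p)$,
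\[
(\ln m)'(a)=\frac{p}{a(p-a)}-\frac{L}{1-b^{a-p}}=-L\,(1+o(1)).
\]
For any deterministic sequence $u_n\to0$, the point $\alpha+u_n/L$ lies in $J$ for large $n$, and integration gives
\begin{equation}\label{local}
\frac{m(\alpha+u_n/L)}{m(\alpha)}=e^{-u_n(1+o(1))}=1-u_n(1+o(1)).
\end{equation}
Nothing in this formula is random.

First take $u_n=\pm\delta_n$. Since $c<1$, for large $n$ we get
\[
m(\alpha+\delta_n/L)\le(1-c\delta_n)\,m(\alpha),\qquad m(\alpha-\delta_n/L)\ge(1+c\delta_n)\,m(\alpha).
\]
By (\ref{switch}), $|\ha-\alpha|\ge\delta_n/L$ then implies $|S/m(\alpha)-1|\ge c\delta_n$. Now (\ref{dev}) gives the inequality in (\ref{main}).

Next fix a real $x$ and take $u_n=x\tau_n$, which tends to $0$ by (\ref{tau}) and (\ref{C}). By (\ref{switch}), (\ref{local}) and Theorem \ref{t2},
\[
\PP\Big(\frac{L(\ha-\alpha)}{\tau_n}\le x\Big)
=\PP\big(S\ge m(\alpha+x\tau_n/L)\big)
=\PP\big(U_n\ge-x+o(1)\big)\longrightarrow\Phi(x),
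\]
where $\Phi$ is the standard normal distribution function. In view of (\ref{tau}), this is the normal limit in (\ref{main}). \hfill$\square$

\end{document}
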